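# Understanding the Limits of Incomplete Branching Sequences and Variable Orders in Clause Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Beame, Kautz, and Sabharwal proposed steering a clause learning solver with a *branching sequence*, a list of the decisions it should make. This paper determines how much can be lost when such a sequence is shortened or replaced by a collection of variable orders. We consider solvers that complete unit propagation before each decision, learn clauses from cuts of conflict graphs, and do no other simplification. Our lower bounds allow any learning scheme of this kind, any polarities, and any restart policy.

We first give formulas with $2s$ variables and a complete sequence of length $s$ on which every sequence of length $(1-\varepsilon)s$ leaves $2^{\Omega(s)}$ work to be done. Here the default heuristic may be a static order, VMTF, or exact VSIDS with fixed tie-breaking, initialized in any way. We then consider solvers that choose one of $K$ variable orders at each restart. Every DPLL refutation of size $s$ can be simulated by such a solver in $2^{O(s/K)}$ decisions, up to polynomial factors, and we show that this exponent is optimal to within $O(\log K\log\log K)$. On the formulas that witness this, $K+1$ orders give a proof of quadratic size. Thus every additional order can give an exponential speed-up, and $\Theta(s/\log^3 s)$ orders can be too few for a polynomial simulation.

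## 1. Introduction

The strength of a clause learning SAT solver depends on its branching decisions. With restarts and ideal decisions, clause learning polynomially simulates general resolution (Pipatsrisawat & Darwiche, 2011; Atserias, Fichte, & Thurley, 2011). No efficient heuristic can always find such decisions unless P = NP (Atserias & Müller, 2020). However, a user who knows where a formula came from may be able to supply them.

Beame, Kautz, and Sabharwal (2004) made this idea precise. Their solver reads decisions from a branching sequence and returns to its default heuristic when the sequence runs out. For pebbling formulas they generated *complete* sequences, which last until the formula is refuted. A complete sequence is as long as the proof it describes, so they also tried an *incomplete* one on ordering formulas, with good results. They suggested that incomplete sequences may be useful more widely, and contrasted sequences with the more compact advice given by a static variable order. Compact advice remains attractive. A suitable initial order lets a deterministic solver refute the ordering formulas in polynomial time (Samar, Vinyals, & Ganesh, 2026), and there are efforts to predict good initial orders by machine learning (Eriksson et al., 2026).

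This paper asks how far the compression can go. Suppose a formula has a complete branching sequence of length $s$. How many decisions must be dictated before the default heuristic can finish the job? How many variable orders does it take to replace the sequence?

The closest earlier results concern a single order or an unaided heuristic. Mull, Pang, and Razborov (2022) showed that a solver with ordered decisions is equivalent to ordered resolution under the decision learning scheme, and to general resolution under a scheme that learns close to the conflict. Their solver may postpone unit propagation and conflict analysis. Vinyals (2020) proved an exponential lower bound for VSIDS-like heuristics with randomly broken ties. His *pitfall formulas* trap the solver in a hard subformula while a short proof lies elsewhere, and we borrow this plan. The formulas themselves cannot answer our questions. They have strong backdoors of constant size (Li et al., 2020), so one well-chosen order solves them. In a different direction, Järvisalo and Junttila (2009) proved lower bounds for solvers that may branch only on the inputs of a circuit. In our setting every variable is available, and the advice is chosen with full knowledge of the formula.

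We work with solvers that always complete unit propagation before branching, learn clauses from cuts of conflict graphs, and do not otherwise simplify the formula. The lower bounds leave the cuts, polarities, restarts, and deletions of learned clauses unrestricted. They also let the solver branch at will on any variable that has ever taken part in a conflict.

Our first result is that a branching sequence may have to be almost complete to be of use. For every $\varepsilon>0$ there are formulas with $2s$ variables, $O(s)$ clauses, and a complete sequence of length $s$, on which a solver given one order and $(1-\varepsilon)s$ arbitrary decisions needs $2^{\Omega(s)}$ decisions in all. This covers any sequence of that length followed by a static order, VMTF, or exact VSIDS with fixed tie-breaking. The bound is optimal up to the constant in the exponent.

Our second result is a trade-off for solvers that select one of $K$ orders at each restart. For every $K$ we construct formulas with DPLL refutations of size $s$ on which $K$ orders require $2^{\Omega(s/(K\log K\log\log K))}$ decisions, up to a polynomial factor. With $K+1$ orders and suitable polarities and conflict graphs, $s^2$ decisions suffice. Our third result shows that the trade-off is nearly tight. With any asserting scheme, $K$ orders and suitable polarities simulate every DPLL refutation of size $s$ in $2^{O(s/K)}$ decisions, again up to a polynomial factor.

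Both lower bounds use one construction. We group variables into blocks that unit propagation cannot enter until the solver has opened them by its own decisions. The short proof needs every block. A hard subformula produces a conflict whenever too many blocks are assigned at once. A branching sequence can visit the blocks a few at a time, but an order must assign its early blocks in order to reach its later ones, and so never gets far.

## 2. Preliminaries

Throughout, $F$ is a CNF formula with $N\ge 2$ variables that does not contain the empty clause $\Lambda$. The *width* of a clause is its number of literals. Logarithms are to base 2.

### 2.1 Resolution

A resolution refutation derives $\Lambda$ from $F$ by the resolution rule. We also allow weakening. Its *size* is its number of clauses, and $\mathcal C_{\mathsf{RES}}(F)$ is the least size of a refutation of $F$. Assigning values to variables, or identifying one variable with another, turns a refutation into a refutation of the resulting formula that is no larger.

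**Proposition 1 (Ben-Sasson & Wigderson, 2001).** *Let $F$ be an unsatisfiable formula with at most $n$ variables and clauses of width at most $w_0$. If every refutation of $F$ contains a clause of width at least $w\ge w_0$, then $\mathcal C_{\mathsf{RES}}(F)=2^{\Omega((w-w_0)^2/n)}$.*

### 2.2 Unit Propagation and DPLL

Let $D$ be a set of clauses and $\alpha$ a set of literals. The *closure* of $\alpha$ under $D$ is the least superset of $\alpha$ that contains $l$ whenever it contains $\neg l_1,\dots,\neg l_j$ for some clause $(l_1\vee\dots\vee l_j\vee l)\in D$. That clause is a *reason* for $l$. A variable is *assigned* if one of its literals is in the closure. We say that $\alpha$ is *refuted* if the closure contains two complementary literals. A refuted set stays refuted when $\alpha$ or $D$ grows.

A *DPLL refutation* of $F$ is a binary decision tree, with no variable repeated on a path, such that the literals on the path to each leaf are refuted under $F$. Its *size* is its number of internal nodes.

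### 2.3 Clause Learning

We use the conflict graphs of Beame et al. (2004). A *conflict graph* for a refuted set $\alpha$ is an acyclic graph on literals of the closure that contains exactly one complementary pair, the *conflict literals*. Every node has a path to a conflict literal. Every node either belongs to $\alpha$ or has as its predecessors the negations of the other literals in one of its reasons.

A *cut* divides the nodes into a reason side, which contains those in $\alpha$, and a conflict side, which contains at least one conflict literal. Its *conflict clause* consists of the negations of those reason-side nodes that are conflict literals or have an edge to the conflict side.

**Definition 1.** A *run* on $F$ maintains a set $D$ of known clauses, initially $F$, and a list $\alpha$ of decision literals, initially empty.

- If $\alpha$ is not refuted, the run may *decide*, by appending to $\alpha$ either literal of an unassigned variable.
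- If $\alpha$ is refuted, the run chooses a conflict graph. If $\alpha$ is empty, it stops. Otherwise it adds at most $N$ conflict clauses of this graph to $D$ and replaces $\alpha$ by a proper prefix.
- Between these steps it may delete learned clauses, or *restart* by emptying $\alpha$.

A run that stops is a *clause learning proof*. Its *size* is its number of decisions.

This includes the 1UIP, decision, and FirstNewCut schemes, as well as nondeterministic learning. A solver may reverse a branch without having learned a clause that forces the reversal. We model this by letting it keep the clause of the decision scheme for as long as the reversed literal is needed.

A scheme is *asserting* if, at a conflict that directly follows a decision, it learns a clause in which one literal was unassigned before that decision and all others were false. The usual implementations of 1UIP and of the decision scheme are asserting. *Backjumping* returns to the highest decision level among those other literals.

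**Proposition 2.** *A clause learning proof of size $S$ yields a resolution refutation of size at most $3N^2(S+1)$. Every initial clause of this refutation is used as a reason in one of the chosen conflict graphs.*

*Proof.* Each conflict except the last removes a decision, so there are at most $S+1$ conflicts. By Proposition 4 of Beame et al. (2004), a conflict clause follows from the reasons in its graph by at most $N$ resolution steps. Such a derivation has at most $3N$ clauses. The last conflict graph gives $\Lambda$ in the same way. □

### 2.4 Branching Sequences

A *branching sequence* is a list of literals. A solver that follows it takes the literals in turn, skipping those whose variables are assigned and deciding the others to be FALSE. Afterwards it uses its default heuristic. The sequence is *complete* if the solver stops without calling on that heuristic.

## 3. A Formal Framework for Studying Branching Advice

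This section defines a class of runs that includes both incomplete sequences and collections of orders. It then gives our construction and bounds how much of it such a run can reach.

### 3.1 Guided Runs

A variable becomes *active* when it first occurs in a conflict graph chosen by the run, and it remains active from then on. The restarts divide a run into *phases*.

**Definition 2.** Suppose each phase of a run is associated with one of $K$ fixed total orders of the variables. A decision is *ordered* if its variable is the first unassigned variable in the order of the current phase. The run is *$K$-static* if all its decisions are ordered. It is *$(K,t)$-guided* if all but at most $t$ of its decisions are ordered or are on active variables. The exceptions are called *free* decisions.

The orders may depend on the formula, each order may be used in any number of phases, and free decisions may occur at any time.

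By *exact VSIDS* we mean any heuristic that branches on an unassigned variable of highest score, breaks ties by a fixed order, and changes scores in only two ways. It may raise the scores of variables in the current conflict graph, and it may multiply all scores by a common positive number. By *VMTF* we mean any heuristic that branches on the first unassigned variable of a list, and changes the list only by moving variables of the current conflict graph to the front.

**Proposition 3.** *Suppose a solver follows a branching sequence of length at most $t$, and its default heuristic is a static order, VMTF with any initial list, or exact VSIDS with any initial scores. Then its run is $(1,t)$-guided.*

*Proof.* Let $\pi$ be the initial ranking of the variables. Under each of these heuristics, an inactive variable never overtakes a variable that precedes it in $\pi$. So if the heuristic selects an inactive variable, all its predecessors in $\pi$ are assigned. At most $t$ decisions come from the sequence. □

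### 3.2 Sealed Formulas and the Tree Extension

A *block* $B$ consists of $b(B)\ge1$ *data* variables and one *check* variable. A *value* of $B$ is an assignment of even parity to its $b(B)+1$ variables. The *parity clauses* of $B$ are the $2^{b(B)}$ clauses that each exclude one odd assignment. A *nogood* is a clause that excludes one choice of values for a nonempty set of blocks. Both kinds of clause contain every variable of each block they mention.

**Definition 3.** A formula is *sealed* if its variables are partitioned into blocks and it consists of the parity clauses of all blocks together with some nogoods. It is *$m$-crowded* if every choice of values for any $m$ of its blocks falsifies one of its nogoods.

The check variable is logically redundant. Its purpose is to leave two unassigned variables in every clause that mentions an unfinished block. The same mechanism underlies stopping sets in erasure decoding (Di et al., 2002).

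**Definition 4.** Let $H$ be sealed. Let $T$ be a decision tree whose internal nodes query blocks, with one child for each value and no block repeated on a path. It may query new blocks that do not belong to $H$. The *tree extension* $H[T]$ consists of $H$, the parity clauses of the new blocks, and, for each leaf, the *leaf nogood* that excludes the values on the path to that leaf. We say that $T$ *avoids* $H$ if no nogood of $H$ has all its blocks on one path.

**Lemma 1.** *Suppose $T$ avoids $H$ and has $s+1\geq2$ leaves. Then $H[T]$ has a DPLL refutation of size $s$. It also has a branching sequence of length $s$ that is complete for 1UIP learning with backjumping and no restarts.*

*Proof.* Refine $T$ to a binary tree $T'$ by querying the data variables of each block in turn, with FALSE on the left. Then $T'$ has $s$ internal nodes. For a node $u$, let $A(u)$ consist of the literals on the path to $u$ and the check literals that they determine. If $u$ is a leaf, its nogood is the negation of $A(u)$. Hence $T'$ is a DPLL refutation.

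For an internal node $u$ with variable $x_u$, put
$$L_u=x_u\vee\bigvee_{l\in A(u)}\neg l .$$
Let the sequence list the variables $x_u$ in preorder. We show that the solver visits the nodes of $T'$ in preorder, with the following invariant. On arrival at $u$, the decisions are the left turns on the path to $u$, and the learned clauses are the $L_w$ for those $w$ whose left subtree is finished. The closure then contains $A(u)$, because right turns are implied by the clauses $L_w$ and check literals by parity clauses.

Suppose $u$ is internal. Under $A(u)$, each block either has a value or has at least two unassigned variables. An initial clause that mentions a block of the second kind cannot propagate. Every other initial clause is satisfied, since $T$ avoids $H$ and each leaf nogood below $u$ mentions the block of $x_u$. Each learned $L_w$ is also satisfied, since the path to $u$ either turns right at $w$ or leaves the path to $w$ earlier. So the closure is exactly $A(u)$. The solver decides $\neg x_u$ and arrives at the left child.

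Suppose $u$ is a leaf. Once the last data variable is set, a parity clause and the leaf nogood imply opposite values for the last check variable. The conflict graph consists of these two implications and the reasons named above. If the path has no left turn, the run stops. Otherwise let $w$ be the node of its last left turn. The leaf nogood gives an edge from the decision $\neg x_w$ directly to a conflict literal, so this decision is the only unique implication point. The literals of lower levels are those of $A(w)$, and each has such an edge too. The 1UIP clause is therefore $L_w$. Backjumping removes the last decision, $L_w$ implies $x_w$, and the solver arrives at the right child of $w$. □

### 3.3 The Reach of a Guided Run

**Lemma 2.** *Let $H$ be $m$-crowded. In a $(K,t)$-guided run on $H[T]$, at most $t+Km$ blocks of $H$ ever contain an active variable.*

*Proof.* Say that a set of variables *covers* a block $B$ of $H$ if it contains at least $b(B)$ variables of $B$. When a decision is made, the closure is consistent. The parity clauses then give a value to every block covered by the assigned variables. Since $H$ is $m$-crowded, there are fewer than $m$ such blocks.

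For an order $\pi$, let $R(\pi)$ be the set of variables whose strict predecessors in $\pi$ cover fewer than $m$ blocks. By the previous paragraph, every ordered decision made under $\pi$ is on a variable of $R(\pi)$. The set $R(\pi)$ is a prefix of $\pi$, and adding one variable to a set covers at most one new block. Hence $R(\pi)$ covers at most $m$ blocks.

Now let $B$ be a block of $H$, and consider the first chosen conflict graph that contains a variable of $B$. No clause learned so far mentions $B$. So every known clause that mentions $B$ contains all its $b(B)+1$ variables, and can serve as a reason only after $b(B)$ of them are assigned.

We claim that the current decisions cover $B$. If they do not, induction on the construction of the closure shows that no clause mentioning $B$ serves as a reason. The only literals of $B$ in the closure are then decisions. They are not conflict literals and have no outgoing edges, so they cannot occur in a conflict graph. This proves the claim.

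The decisions that cover $B$ were all made in the current phase, on variables that were inactive. Either one of them is free, or all are ordered and $R(\pi)$ covers $B$ for the current order $\pi$. The first case applies to at most $t$ blocks and the second to at most $Km$. □

Write $F-B$ for the clauses of $F$ that do not mention $B$. Every variable of a reason used in a conflict graph occurs in that graph. Lemma 2 and Proposition 2 therefore give the following.

**Lemma 3.** *Let $H$ be $m$-crowded with more than $t+Km$ blocks. If $F=H[T]$ has a $(K,t)$-guided proof of size $S$, then $\mathcal C_{\mathsf{RES}}(F-B)\le 3N^2(S+1)$ for some block $B$ of $H$.*

## 4. Clause Learning and Incomplete Branching Sequences

We now build formulas in which every decision of the complete sequence opens a new block, while an order can open only a small fraction of the blocks.

Let $T$ be the complete binary tree with $s=2^k-1$ internal nodes. Give each internal node $u$ its own block, with one data variable $x_u$ and a check variable $x'_u$. The parity clauses say that $x_u=x'_u$. Two nodes are *comparable* if they are equal or one is an ancestor of the other. The hard part of our formula comes from a random 5-CNF, which we analyze by the methods of Chvátal and Szemerédi (1988) and Ben-Sasson and Wigderson (2001).

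**Lemma 4.** *For every $\delta\in(0,1)$ there are $\Delta,\gamma>0$ such that, for all large $k$, some 5-CNF formula $G$ on the variables $x_u$ has at most $\Delta s$ clauses and satisfies the following.*

1. *The five nodes of each clause are pairwise incomparable.*
2. *Every assignment to any $\lceil\delta s\rceil$ variables falsifies a clause.*
3. *For any $j\le\gamma s$ clauses, at least $2j$ variables occur in exactly one of them.*

*Proof.* Let $m=\lceil\delta s\rceil$, $\Delta=\lceil128/\delta^5\rceil$, and $\gamma=(4000\Delta)^{-2}$. Draw $\Delta s$ independent samples, each consisting of five independent uniform literals. Keep as clauses those that satisfy property 1.

Fix an assignment to $m$ variables. Their nodes form at most $2km$ comparable ordered pairs. So a sample that lies within these variables is discarded with probability at most $20k/m\le1/2$. Each sample is therefore kept and falsified with probability at least $\delta^5/64$. Property 2 fails with probability at most $3^se^{-2s}=o(1)$.

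If $j\le\gamma s$ given samples contain fewer than $3.5j$ variables, then more than $1.5j$ of their $5j$ draws repeat an earlier variable. The probability that this happens for some $j$ samples is at most
$$\binom{\Delta s}{j}\,2^{5j}\left(\frac{5j}{s}\right)^{1.5j}\le\left(1000\,\Delta\sqrt{j/s}\right)^j\le4^{-j}.$$
These bounds sum to at most $1/3$. Finally, if $5j$ occurrences involve at least $3.5j$ variables, then at least $2(3.5j)-5j=2j$ of those variables occur once. □

Let $H$ consist of all parity clauses and, for each clause of $G$, the nogood obtained by adding the primed copy of each of its literals. By property 1, $T$ avoids $H$. By property 2, $H$ is $\lceil\delta s\rceil$-crowded. Let $F_s=H[T]$.

**Lemma 5.** *For every block $B$, $\mathcal C_{\mathsf{RES}}(F_s-B)=2^{\Omega(s)}$, where the constant depends only on $\delta$.*

*Proof.* Let $B$ belong to node $u$. In a refutation of $F_s-B$, identify each check variable with its data variable, and apply the restriction $\rho$ given by the path from the root to $u$. The leaf nogoods below $u$ mention $B$ and are absent. The other leaf nogoods are satisfied by $\rho$, and the parity clauses become tautologies. We obtain a refutation of $G|_\rho$.

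By property 1, $\rho$ sets at most one variable of each clause. So for any $j\le\gamma s$ clauses of $G|_\rho$, at least $j$ variables occur in exactly one of them. In particular, any such set of clauses is satisfiable, as we see by repeatedly removing a clause that has a variable of its own.

Let $\mu(C)$ be the least number of clauses of $G|_\rho$ that imply $C$. Initial clauses have $\mu\le1$, the measure is subadditive over inferences, and $\mu(\Lambda)>\gamma s$. For large $s$, the first clause $C$ of the refutation with $\mu(C)>\gamma s/2$ therefore has $\mu(C)\le\gamma s$.

Take a smallest set $I$ of clauses implying $C$, and a variable $x$ that occurs in just one clause $E\in I$. By minimality, some assignment satisfies $I\setminus\{E\}$ and falsifies both $E$ and $C$. Flipping $x$ satisfies all of $I$, and hence $C$. So $x$ occurs in $C$. Thus $C$ has width greater than $\gamma s/2$, and Proposition 1 applies. □

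**Theorem 1.** *Fix $\varepsilon\in(0,1)$ and $K\ge1$. For all large $s=2^k-1$ there is a formula $F_s$ with $2s$ variables and $O(s)$ clauses of width $O(\log s)$ such that:*

1. *$F_s$ has a DPLL refutation of size $s$, and a branching sequence of length $s$ that is complete for 1UIP learning with backjumping and no restarts.*
2. *Every $(K,t)$-guided proof of $F_s$ with $t\le(1-\varepsilon)s$ has size $2^{\Omega(s)}$.*

*Proof.* Take $\delta=\varepsilon/(2K)$. Part 1 is Lemma 1. For large $s$ we have $t+K\lceil\delta s\rceil<s$, so part 2 follows from Lemmas 3 and 5. □

Proposition 3 turns this into a statement about concrete heuristics.

**Corollary 1.** *On $F_s$, every branching sequence of length at most $(1-\varepsilon)s$ leads to $2^{\Omega(s)}$ decisions if the default heuristic is a static order, VMTF, or exact VSIDS. This holds for every initialization and for all choices of cuts, polarities, deletions, and restarts.*

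## 5. Clause Learning and Multiple Variable Orders

To let $K$ grow almost as fast as $s$, we need a formula that is crowded at a tiny fraction of its blocks and is still hard. The weak pigeonhole principle provides one. It also makes the count in Lemma 2 exact, which lets us separate $K$ orders from $K+1$.

### 5.1 Sealed Pigeonhole Formulas

Fix integers $K\ge1$ and $h\ge8$. There are $h$ holes and $n=(K+1)(h+1)$ pigeons, divided into $K+1$ *groups* of $h+1$ consecutive pigeons. Let $q$ be the least even integer with $2^q\ge\log(K+1)+12$. Put $d=2^q$ and $r=\lfloor h/8\rfloor$.

**Lemma 6.** *There is a map $g:[n]\times[d]\to[h]$ with the following properties.*

1. *In each group, the holes $g(i,1)$ of the first $h$ pigeons $i$ are distinct.*
2. *For every set $P$ of at most $2r$ pigeons, the set $\Gamma(P)=g(P\times[d])$ has at least $2|P|$ holes.*

*Proof.* Set the entries $g(i,1)$ as required, and choose the others independently and uniformly. For $1\le j\le2r$, the probability that some $j$ pigeons have all their holes in a set of size $2j$ is at most
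$$\binom nj\binom h{2j}\left(\frac{2j}h\right)^{(d-1)j}\le\left[2e^3\,\frac nh\left(\frac{2j}{h}\right)^{d-4}\right]^j .$$
We have $2j/h\le1/2$ and $d-4\ge\log(n/h)+7$. So this is less than $3^{-j}$, and the sum over $j$ is less than 1. □

Give pigeon $i$ a block $B_i$ of $q+2$ variables. Since $q+2$ is even, the bitwise complement of a value is again a value. The $2d$ values thus form $d$ complementary pairs, which we label $1,\dots,d$. A value with label $a$ *sends* pigeon $i$ to hole $g(i,a)$. Let $H$ consist of the parity clauses and a nogood for every two values that send different pigeons to the same hole. Then $H$ is $(h+1)$-crowded.

The root of $T$ queries a new *selector* block with $k=\lceil\log n\rceil$ data variables. Its $c$-th child from the left queries $B_{\min(c,n)}$, and the children of that node are leaves. Each path has only one pigeon, so $T$ avoids $H$. Let $F_{K,h}=H[T]$. The tree has $s+1$ leaves, where
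$$s=2^{k+1}d-1=\Theta\big(hK\log(2K)\big).$$
The formula has $N=n(q+2)+k+1\le s$ variables and $O(s^2)$ clauses of width $O(\log s)$.

### 5.2 The Lower Bound for $K$ Orders

A *matching* $M$ places some pigeons in distinct holes, with each pigeon $i$ in a hole of $\Gamma(\{i\})$. The next lemma is due to Feldman, Friedman, and Pippenger (1988). We include its short proof.

**Lemma 7.** *There is a family of matchings, called safe, that contains the empty matching and is closed under removing pigeons. Every safe matching with fewer than $r$ pigeons extends to a safe matching that includes any one further pigeon.*

*Proof.* Let $f_M(P)$ be the number of holes of $\Gamma(P)$ unused by $M$, minus the number of pigeons of $P$ unmatched by $M$. Call $M$ safe if $f_M(P)\ge0$ whenever $|P|\le2r$. The empty matching is safe by Lemma 6. Removing pigeon $i$ leaves $f_M(P)$ unchanged if $i\in P$, and cannot decrease it otherwise.

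Let $M$ be safe with $|M|<r$, and let $i$ be unmatched. Call $P$ *tight* if $|P|\le2r$ and $f_M(P)=0$. For $|P|\le 2r$ we have $f_M(P)\ge|P|-|M|$, so tight sets have fewer than $r$ pigeons. Since $f_M$ is submodular, the union of two tight sets is tight. Hence the union $U$ of all tight sets that omit $i$ is tight.

As $f_M(U\cup\{i\})\ge0$, pigeon $i$ has an unused hole outside $\Gamma(U)$. Place it there. This leaves $f_M(P)$ unchanged if $i\in P$ or $P\subseteq U$. Every other set of at most $2r$ pigeons had $f_M(P)\ge1$ and loses at most 1. □

We combine this with a random restriction, in the manner familiar from XOR substitution (see Ben-Sasson, 2009).

**Lemma 8.** *For every pigeon $i_0$, $\mathcal C_{\mathsf{RES}}(F_{K,h}-B_{i_0})\ge e^{r/(2q+4)}$.*

*Proof.* Suppose there is a smaller refutation. Set the selector to a value that leads to pigeon $i_0$. This satisfies the selector's parity clauses and every remaining leaf nogood, so we obtain a refutation of $H$.

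For each pigeon $i$, choose one of the $2q+4$ literals of $B_i$ independently and uniformly. A clause that mentions at least $r$ pigeons contains no chosen literal with probability at most $e^{-r/(2q+4)}$. So we can fix the choices in such a way that every clause of the refutation mentioning at least $r$ pigeons contains a chosen literal. Call a value of $B_i$ *admissible* if it satisfies the literal chosen for $i$. Each complementary pair contains one admissible value, so admissible values can send $i$ to any of its holes.

We walk from $\Lambda$ toward the initial clauses. We maintain admissible values for exactly the pigeons mentioned in the current clause, such that these values falsify the clause and form a safe matching. Such a clause contains no chosen literal, so it mentions fewer than $r$ pigeons.

Suppose the current clause was derived by resolving on a variable of $B_i$. If $i$ has no value yet, use Lemma 7 to give it an admissible one. One of the premises is now falsified. Move to that premise and drop the pigeons it does not mention. For a weakening step, move to the premise and drop pigeons in the same way.

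The walk ends at a falsified initial clause. But values satisfy the parity clauses, and a matching falsifies no nogood of $H$. This is a contradiction. □

### 5.3 The Upper Bound for $K+1$ Orders

**Lemma 9.** *$F_{K,h}$ has a $(K+1)$-static proof of size at most $s^2$ that uses 1UIP learning with backjumping and $K$ restarts.*

*Proof.* Let $\pi_j$ list the selector first, then the blocks of group $j$ in increasing order, and then all other blocks. Within a block, the data variables come in the order used by $T'$ and precede the check variable. We start with $\pi_1$ and modify the run of Lemma 1. Its decisions on the selector are ordered under every $\pi_j$.

When the run first arrives at a pigeon of group $j>1$, restart and change to $\pi_j$. Repeat the left turns of the current path, which are all on selector variables. The learned clauses imply the right turns again, so the run returns to the same node.

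Before each decision at a node $u$ in a block $B_i$, insert *padding* decisions. These give a value with label 1 to each unassigned pigeon that precedes $i$ in its group. There are at most $h$ pigeons before $i$, and by Lemma 6 they go to distinct holes. So every initial clause that mentions only finished blocks is still satisfied. Every other initial clause has two unassigned variables, and every learned clause is satisfied by $A(u)$. Hence, at any internal node for pigeon $i$, padding causes no conflict and implies nothing but its own check literals. The padding decisions are ordered, and so is the decision on $x_u$ that follows them.

At a leaf, choose the same conflict graph as in Lemma 1. It contains no padding literal. The last decision is a left turn, because padding is always followed by one and backjumping always returns to the level of one or to level zero. The 1UIP clause is therefore the same as before. Backjumping removes any padding decided after the previous left turn, so no padding remains when the selector changes.

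Each of the $s$ original decisions, together with the decisions inserted just before it, accounts for at most $N\le s$ decisions. □

**Theorem 2.** *For all $K\ge1$ and $h\ge8$ there are a number $s=\Theta(hK\log(2K))$ and a formula $F_{K,h}$, with at most $s$ variables and $O(s^2)$ clauses, such that:*

1. *$F_{K,h}$ has a DPLL refutation of size $s$, and a branching sequence of length $s$ that is complete for 1UIP learning with backjumping and no restarts.*
2. *$F_{K,h}$ has a $(K+1)$-static 1UIP proof of size at most $s^2$.*
3. *The size $S$ of every $(K,h)$-guided proof, and in particular of every $K$-static proof, satisfies*
$$3s^2(S+1)\ \ge\ \exp\left(\Omega\left(\frac{s}{K\log(2K)\log\log(4K)}\right)\right).$$

*All implied constants are absolute.*

*Proof.* Parts 1 and 2 are Lemmas 1 and 9. Since $h+K(h+1)<n$, Lemmas 3 and 8 give $3N^2(S+1)\ge e^{r/(2q+4)}$. Here $r=\Omega(h)$ and $q=O(\log\log(4K))$. □

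**Corollary 2.** *For every fixed $K$, there are formulas on which $(K+1)$-static 1UIP proofs are exponentially shorter than all $K$-static proofs. There are also formulas with DPLL refutations of size $s$ on which $K$-static proofs have size $s^{\Omega(\log s/\log\log s)}$ for some $K=\Theta(s/\log^3s)$.*

*Proof.* For the first statement, fix $K$ and let $h$ grow. For the second, let $K$ grow and take $h=\lceil\log^2K\rceil$, so that $s=\Theta(K\log^3K)$. □

## 6. From Search Trees to Variable Orders

We now show that no formula with a DPLL refutation of size $s$ can be much harder for $K$ orders than $F_{K,h}$ is. We cut the refutation into $K$ pieces and let each order search one piece exhaustively. To handle an arbitrary asserting scheme, we measure progress by the growth of closures, as in the absorption arguments of Pipatsrisawat and Darwiche (2011) and Atserias et al. (2011).

**Lemma 10.** *Let $\alpha$ be a consistent set of literals, and let $y_1,\dots,y_k$ be variables that do not occur in it. Suppose that, under the known clauses, every extension of $\alpha$ to these variables is refuted. Then a run with any asserting scheme can make $\alpha$ refuted using one order, restarts, no deletions, and at most $2N^22^k$ decisions, all of them ordered.*

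*Proof.* The order lists the variables of $\alpha$, then $y_1,\dots,y_k$, and then the rest. While $\alpha$ is not refuted, perform the following round. Restart, and decide the unassigned variables of $\alpha$ with the polarities given by $\alpha$. Since $\alpha$ is not refuted, this causes no conflict and implies no literal opposite to one in $\alpha$. Continue along the order with arbitrary polarities. By hypothesis, a conflict follows the decision on some $y_j$. Learn an asserting clause and end the round.

Let $\beta$ consist of $\alpha$ and the values that $y_1,\dots,y_{j-1}$ had before this decision. At that time, $\beta$ had the same closure as the decisions made so far. The learned clause adds a literal to this closure.

There are fewer than $2^k$ possible sets $\beta$. Their closures never shrink, and each has at most $2N$ literals. So there are at most $2N2^k$ rounds, each with at most $N$ decisions. □

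**Theorem 3.** *Suppose $F$ has $N$ variables and a DPLL refutation of size $s\ge1$. For every $K\ge1$ and every asserting scheme, $F$ has a $K$-static proof with that scheme of size at most $4KN^2\,4^{s/K}$.*

*Proof.* Let $p=\lceil s/K\rceil$. Repeatedly take a lowest node whose subtree still contains at least $p$ internal nodes, and remove these nodes as one *piece*. Any internal nodes left at the end form a last piece, rooted at the root of the tree. Each piece has at most $2p-1$ nodes, and there are at most $\lceil s/p\rceil\le K$ pieces.

Treat the pieces in the order of their removal. For the current piece, let $\alpha$ be the path to its root. Assume inductively that the paths to the roots of all earlier pieces are refuted. An extension of $\alpha$ to the variables of the current piece leads to a leaf or to the root of an earlier piece, so it is refuted. By Lemma 10, one order and at most $2N^22^{2p-1}\le4N^24^{s/K}$ decisions make $\alpha$ refuted. For the last piece $\alpha$ is empty, and the run stops. □

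**Remark.** Theorems 2 and 3 determine the worst-case cost of simulating a DPLL refutation of size $s$ with $K$ orders. Apart from polynomial factors, its logarithm is $s/K$ to within a factor $O(\log(2K)\log\log(4K))$. In particular, the number of orders needed to guarantee a polynomial simulation lies between $\Omega(s/\log^3s)$ and $O(s/\log s)$.

## 7. Conclusion

For solvers that complete unit propagation and learn from conflict graphs, the detail in a branching sequence can be essential. Withholding any constant fraction of its decisions can force a cost exponential in the number of variables, even with the best initialization of the default heuristics considered here. Replacing the sequence by variable orders, changed at restarts, can require almost one order for each decision. Both effects already occur when the sequence describes a plain DPLL search.

The lower bounds have limits. Our formulas come from probabilistic constructions, and they contain a hard part that the short proof does not use. Simplification rules such as equivalent-literal substitution and self-subsuming resolution can remove their check variables. The arguments also depend on the solver treating conflicts when they arise. If propagation and conflict analysis may be postponed, a single order suffices with a suitable scheme (Mull et al., 2022). It would be interesting to obtain similar trade-offs for minimally unsatisfiable formulas, or in the presence of preprocessing.

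Three further questions remain. Does Theorem 3 extend from DPLL refutations to all clause learning proofs of size $s$? What is the trade-off when a solver may alternate between orders without restarting? Finally, our examples have about as many variables as decisions. Can the number of orders needed for a polynomial simulation of resolution be superpolynomial in the size of the formula?
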